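# Capacity Results for the $m$-User Gaussian Half-Duplex MAC with Generalized Feedback under Very Strong or Weak Inter-User Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives exact capacity results for the Gaussian half-duplex multiple access channel with generalized feedback (MAC-GF) with $m\ge3$ users and independent noises. The schedule is independent of the messages, and at each time either one user or all users transmit. First, fix the powers and let the inter-user gains be sufficiently large and within a fixed ratio of one another. Decode-forward then achieves the whole capacity region, provided each user is heard equally well by all the others and the direct SNRs satisfy a balance condition, which holds when they are equal. It achieves the sum capacity for every pattern of such gains, provided the largest direct SNR is unique and exceeds $1/4$. Second, let each user's inter-user power gains add up to at most a quarter of its direct power gain. Then, for all $m$ and all powers, the sum capacity equals that of the classical MAC. The converses follow from one new outer bound. Finally, a scheme with opportunistic decoding beats the classical sum capacity whenever one inter-user link is sufficiently close in strength to the direct link. Hence one quarter cannot be replaced by one, and decode-forward is not always sum-rate optimal.

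## I. Introduction

Users who overhear one another can send a common signal coherently to their destination. A half-duplex user has to stop transmitting in order to listen, so this gain costs time. Two questions follow: when is listening worth its cost, and what should a user do with what it hears? This paper answers them in two ranges of channel gains, for any number of users.

The standard coding scheme for the full-duplex MAC-GF is due to Willems, van der Meulen and Schalkwijk [2], and Sendonaris et al. [3] apply it to wireless uplinks. Abu Al Haija and Vu [1] treat the half-duplex channel. They give decode-forward (DF) regions and outer bounds, and optimize the resource allocation in [4]. Their bounds meet for two users when the noises are correlated so that the channel is physically degraded. For $m$ users, their inner bound depends on the weakest listener of each transmitter, whereas their outer bound combines all listeners with the destination. They leave the optimal scheme and a tight outer bound for $m$ users open.

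Much of the later work gives approximations. Tuninetti [5] finds the two-user capacity region within a constant gap. Cardone et al. [6] obtain a gap linear in the number of nodes for half-duplex relay networks. For the half-duplex diamond channel, which has no direct link, Bagheri et al. [7] use linear programming duality to identify cases where DF meets the cut-set bound. The dependence balance method of Hekstra and Willems [8] is applied to the MAC-GF by Tandon and Ulukus [9] and extended to many users by Gohari and Kramer [10].

The converse techniques closest to ours come from the relay channel. Wu, Barnes and Özgür [11] improve the cut-set bound for the Gaussian primitive relay channel, and Bai, Wu and Özgür [12] recover their result by optimal transport. Liu and Özgür [13] use reverse hypercontractivity. El Gamal, Gohari and Nair [14] strengthen the cut-set bound for general relay channels. Bounds of this kind for the primitive diamond channel appear in [15], [16]. We know of no earlier exact result for the Gaussian model of [1] with three or more users, independent noises and nonzero inter-user links.

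Our main result, Theorem 3, concerns inter-user gains that are within a fixed ratio of one another and above a threshold. The threshold depends on that ratio, on $m$ and on the powers. DF achieves the whole capacity region if each user is heard equally well by the others and the powers are balanced. It achieves the sum capacity for any pattern of such gains if one user has the strictly largest direct SNR and this SNR exceeds $1/4$. If a user transmitting alone may only encode its own message, as in the converse proof of [1], DF achieves the whole region with neither extra condition.

Theorem 4 concerns weak links. If each user's inter-user power gains total at most a quarter of its direct gain, no code exceeds the sum capacity of the classical MAC. This threshold depends neither on $m$ nor on the powers. It is within a factor of four of the best possible, because Theorem 1 shows that cooperation does help over a link sufficiently close in strength to the direct one, even a slightly weaker link. The schemes of [1] give no sum-rate gain when all inter-user links are weaker than the direct links.

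The converses use the fact that inter-user noise which reaches the destination reduces the rate. We spend this loss on a weighted family of genies. For strong links, it removes the destination's own observation from the cut-set bound. For weak links, it pays for revealing all links that touch a random half of the users.

Section II defines the channel and Section III gives the coding schemes. Section IV states the outer bound, Section V states the capacity results, and Section VI concludes. The longer proofs are in the appendices.

## II. Channel Model

User $k\in[m]=\{1,\dots,m\}$ has a real link coefficient $K_{k0}\ne0$ to the destination and $K_{kj}$ to user $j$. All noises have the same variance. We rescale the signals so that this variance and the direct coefficients equal one. The channel is then described by the direct SNRs $P_k>0$, which we call powers, and the relative gains
$$g_{kj}=K_{kj}^2/K_{k0}^2,\qquad j\ne k .$$

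A code of length $n$ includes a schedule $(\sigma_1,\dots,\sigma_n)\in\{0,\dots,m\}^n$, chosen in advance. If $\sigma_i=k\ge1$, only user $k$ transmits, and the destination and the other users receive
$$Y_i=X_{ki}+Z_i,\qquad U_{ji}=\sqrt{g_{kj}}\,X_{ki}+N_{ji},\quad j\ne k. \tag{1}$$
If $\sigma_i=0$, all users transmit and only the destination receives:
$$Y_i=S_i+Z_i,\qquad S_i=\sum_kX_{ki}. \tag{2}$$
The noises $Z_i$ and $N_{ji}$ are independent standard normal variables. Silent users have input zero.

The messages $W=(W_1,\dots,W_m)$ are independent and uniform, with rates $R_1,\dots,R_m$. The input $X_{ki}$ is a function of $W_k$ and the earlier observations of user $k$, and $\sum_iEX_{ki}^2\le nP_k$. The destination decodes $W$ from $Y^n$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability.

The schedule of [1] has $m+1$ consecutive slots: one for each user, followed by a common slot. Our schemes use that schedule, and our converses hold for every schedule. A code is *non-forwarding* if $X_{ki}$ depends only on $W_k$ whenever $\sigma_i=k$. We impose this restriction only where we say so.

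Logarithms are natural. Put
$$C(x)=\tfrac12\log(1+x),\qquad c(\alpha,e)=\alpha\, C(e/\alpha),\qquad c(0,e)=0 .$$
The function $c$ is concave and positively homogeneous, hence superadditive. For $A\subseteq[m]$ write $R_A=\sum_{k\in A}R_k$ and $P_A=\sum_{k\in A}P_k$, with $R_\Sigma=R_{[m]}$ and $P_\Sigma=P_{[m]}$. Finally, let
$$P_c=\Big(\sum_k\sqrt{P_k}\Big)^2,\qquad g_k=\min_{j\ne k}g_{kj},\qquad \gamma=\max_k\sum_{j\ne k}g_{kj}.$$

## III. Coding Schemes

### A. Full Decode-Forward

Let $\mathcal R_{\rm DF}$ be the set of nonnegative rate tuples satisfying
$$
\begin{aligned}
R_k&\le c(\alpha_k,g_ke_k),\qquad k\in[m],\\
R_\Sigma&\le\sum_{k=1}^m c(\alpha_k,e_k)+c\Big(\alpha_0,\big(\textstyle\sum_k\sqrt{f_k}\big)^2\Big)
\end{aligned}\tag{3}
$$
for some nonnegative durations and energies with $\sum_{k=0}^m\alpha_k\le1$ and $e_k+f_k\le P_k$. This set is compact and convex. By superadditivity, its points satisfy $R_\Sigma\le C(P_c)$.

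**Proposition 1.** *If $g_k\ge1$ for all $k$, then $\mathcal R_{\rm DF}$ is achievable by non-forwarding codes.*

This is the $m$-user scheme of [1] without private messages. We include the short argument.

*Proof.* Multiply $(\alpha_k,e_k)$ by a factor in $[0,1]$ so that $R_k=c(\alpha_k,g_ke_k)$, and add the released time and energy to $\alpha_0$ and $f_k$. By superadditivity, the sum constraint still holds. After doing this for all $k$, we have $R_k\ge c(\alpha_k,e_k)$. Hence, for every $A\subseteq[m]$,
$$R_A\le\sum_{k\in A}c(\alpha_k,e_k)+c\Big(\alpha_0,\big(\textstyle\sum_k\sqrt{f_k}\big)^2\Big). \tag{4}$$

Reduce the positive rates slightly. In its own slot, user $k$ sends a Gaussian codeword for $W_k$, and every other user decodes it. In the common slot, the users send scaled copies of one independent Gaussian codeword indexed by $W$. The destination decodes jointly over all slots. By the packing lemma, (4) rules out the event that $A$ is the set of wrongly decoded messages. ∎

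### B. Opportunistic Decoding

**Theorem 1.** *For every $m\ge2$ and all positive powers, there are $\delta,\Delta>0$ such that the sum rate $C(P_\Sigma)+\Delta$ is achievable whenever $|g_{12}-1|\le\delta$, whatever the other gains.*

The scheme repeats a short inner block on a small fraction of the channel uses, and uses the rest as a classical MAC. Write $P=P_\Sigma$. For an integer $d$ and a constant $z\ge2$, set
$$\omega=\sqrt{\frac{dP}{1+P}},\qquad M=\big\lceil \exp(dC(P)+z\omega)\big\rceil,\qquad \beta=\frac{2(1+P)\omega}{zd}.$$

*1) Codebook generation.* For each $v\in[M]$, draw $x(v)\sim\mathcal N(0,PI_d)$ and $b(v)\sim\mathcal N(0,\beta I_d)$, all independently. Put $b(0)=0$. Let $\imath(x;y)$ be the information density of $d$ uses of the unit-noise Gaussian channel with $\mathcal N(0,P)$ inputs.

*2) Encoding.* The input of the block is a uniform $V\in[M]$ and an independent $\Xi\sim\mathcal N(0,PI_d)$. User 1 first sends $x(V)$ alone. The destination receives $Y'$ and user 2 receives $U$. User 2 sets $\hat V=v$ if $v$ is the only index with
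$$\imath(x(v);U)>\log M+d^{1/4}, \tag{5}$$
and sets $\hat V=0$ otherwise. In $d$ symbols of the common slot, user 1 sends $b(V)+\Xi$ and user 2 sends $\frac z2b(\hat V)$, while the other users send zero. The destination receives $Y''$.

*3) Decoding.* The blocks form a memoryless channel from $(V,\Xi)$ to $(Y',Y'')$. The destination decodes an outer code for this channel.

Appendix A analyzes the scheme.

*Remark 1.* The regions of [1] obey $R_\Sigma\le C(\bar gP_\Sigma)$ with $\bar g=\max\{1,g_1,\dots,g_m\}$. This follows from the sum constraint in which the common-slot inputs are conditionally independent. If all gains are at most one and $g_{12}\ge1-\delta$, those regions therefore fall strictly short of the sum capacity.

*Remark 2.* A relay that forwards only when it can decode is familiar from fading channels [17]. Here there is no fading. The diversity comes from the finite-blocklength fluctuation of the information density [18], which occasionally lets user 2 decode a block that the destination cannot.

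## IV. Outer Bound

A *genie* $\Gamma$ consists of a set $D\subseteq[m]$ and sets $B_k\subseteq[m]\setminus\{k\}$ for $k\in[m]$. It knows the messages $W_D$ and the observations
$$G_i=(U_{ji})_{j\in B_k}\quad\text{when }\sigma_i=k\ge1 .$$
When $\sigma_i=0$, $G_i$ is empty. Put $s_k=\sum_{j\in B_k}g_{kj}$ and $s_0=0$. We consider only genies with $s_k\ne1$ for all $k$, and define
$$\chi(s)=\frac{\max\{1,s\}}{|s-1|}.$$

A finite family of genies with weights $w_\Gamma\ge0$ is *admissible* if, for every link $k\to j$,
$$\sum_\Gamma w_\Gamma\,\chi(s_k)\,\mathbf 1\{j\in B_k\}\le\sum_\Gamma w_\Gamma . \tag{6}$$
Here and below, $D$, $B_k$ and $s_k$ depend on $\Gamma$. With $\operatorname{mmse}(X|F)=E(X-E[X|F])^2$, let
$$
v_i(\Gamma)=\begin{cases}\operatorname{mmse}(X_{ki}\mid W_D,G^{i-1}),&\sigma_i=k\ge1,\\ \operatorname{mmse}(S_i\mid W_D,G^n),&\sigma_i=0.\end{cases}
$$

**Theorem 2.** *For every code and every admissible family,*
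$$\sum_\Gamma w_\Gamma\, I(W;Y^n|W_D)\le\sum_\Gamma w_\Gamma\sum_{i=1}^nC\big(\max\{1,s_{\sigma_i}\}\,v_i(\Gamma)\big). \tag{7}$$

*Proof.* See Appendix B. ∎

By Fano's inequality, $I(W;Y^n|W_D)\ge nR_{D^c}-o(n)$ along any sequence of codes with vanishing error probability. Thus (7) bounds a weighted sum of the rates.

*Remark 3.* Cut-set and dependence balance arguments [1], [9], [10] give the genie's observations to the destination in addition to its own. This produces the gain $1+s_k$. Under condition (6), Theorem 2 replaces $1+s_k$ by $\max\{1,s_k\}$.

## V. Capacity Results

### A. Very Strong Inter-User Links

For $\lambda>0$ let
$$\varphi(\lambda)=\max_{Q\ge0}\,[C(Q)-\lambda Q].$$
This equals $\lambda-\frac12-\frac12\log(2\lambda)$ for $\lambda\le\frac12$, and zero for larger $\lambda$. Define
$$\eta^*=\frac1{2(1+P_c)},\qquad\lambda_k^*=\eta^*\sqrt{P_c/P_k},\qquad \ell_k=\varphi(\eta^*)-\varphi(\lambda_k^*)>0 .$$
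The number $\ell_k$ measures the loss per unit time when user $k$ transmits alone. Call the powers *balanced* if
$$(m-1)\max_k\ell_k<\sum_k\ell_k . \tag{8}$$
This is an open condition, and it holds when the powers are equal.

**Theorem 3.** *Fix $m\ge3$, positive powers and $\kappa\ge1$. There is a finite $g_0$, depending on these, such that the following statements hold whenever $g\le g_{kj}\le\kappa g$ for all $j\ne k$ and some $g\ge g_0$.*

*(a) If $g_{kj}$ does not depend on $j$ and the powers are balanced, then $\mathcal C=\mathcal R_{\rm DF}$.*

*(b) If $P_1>\max\{\frac14,P_2,\dots,P_m\}$, then the sum capacity is*
$$\max_{\substack{0\le\alpha\le1\\0\le e\le P_1}}\min\Big\{c(\alpha,g_1e),\ c(\alpha,e)+c\Big(1-\alpha,\big(\sqrt{P_1-e}+\textstyle\sum_{k\ge2}\sqrt{P_k}\big)^2\Big)\Big\}. \tag{9}$$

*(c) The capacity region of non-forwarding codes is $\mathcal R_{\rm DF}$.*

For the sum capacity of the symmetric channel, the threshold can be made explicit.

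**Corollary 1.** *Let $m\ge3$, $P_k=P$ and $g_{kj}=g$, so that $P_c=m^2P$. If $1+gP\ge(1+P_c)^{4+3P_c}$, then the sum capacity is*
$$\max_{\substack{0\le\alpha\le1\\0\le e\le P}}\min\big\{c(\alpha,gme),\ c(\alpha,me)+c(1-\alpha,m^2(P-e))\big\}, \tag{10}$$
*and it is attained at equal rates. When $m^2P\le1$, the condition holds for all $g\ge127m^2$.*

*Proof.* Theorem 3 and Corollary 1 are proved in Appendix C. ∎

*Remark 4.* In the slot of user $k$, the $m$-user outer bound of [1] has the gain $1+\sum_jg_{kj}$, while the inner bound has $\min_jg_{kj}$. In the setting of part (a), the inner bound is the correct one. Parts (a) and (b) allow any number of rounds of interaction among the users.

*Remark 5.* Part (b) covers an open set of powers and gains for each $m$. The rate (9) is achieved with user 1 as the only source. It is therefore also the capacity of the half-duplex channel in which the other $m-1$ users act as relays.

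### B. Weak Inter-User Links

**Theorem 4.** *Let $m\ge3$, let the powers be arbitrary, and suppose that $\gamma\le\frac14$. Then every achievable tuple satisfies*
$$4\gamma R_\Sigma+(1-4\gamma)R_A\le4\gamma\, C(P_\Sigma)+(1-4\gamma)\,C(P_A)\qquad\text{for all }A\subseteq[m]. \tag{11}$$
*In particular, the sum capacity is $C(P_\Sigma)$. If $\gamma<\frac14$, the tuples that attain it are exactly those on the dominant face of the classical MAC region.*

*Proof.* See Appendix D. ∎

*Remark 6.* Apply Theorem 1 with $g_{12}$ as the only nonzero gain. Together with Theorem 4, it shows that for every $m\ge3$ and all powers, the largest threshold on $\gamma$ that guarantees sum capacity $C(P_\Sigma)$ lies in $[\frac14,1)$.

## VI. Conclusion

We have determined the capacity region of the $m$-user Gaussian half-duplex MAC-GF when the powers are balanced and the inter-user links are sufficiently strong, comparable, and equal across the listeners of each user. We have also determined the sum capacity on open sets of very strong and of weak links, and shown that DF is suboptimal for some links close in strength to the direct ones.

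The capacity for general gains remains open, as does the whole region for unequal strong links when forwarding is allowed. The threshold in Theorem 3 and the constants in Theorem 1 are not explicit. The explicit threshold in Corollary 1 grows rapidly with the SNR.

## Appendix A: Proof of Theorem 1

First let $g_{12}=1$. Let $\mathsf I=I(V,\Xi;Y',Y'')$, and let $\mathsf E$ be the expected energy of one block, summed over the users. For now, information quantities are conditioned on the codebooks, and both $\mathsf I$ and $\mathsf E$ are averaged over them. We show that
$$\Delta_0=\mathsf I-2dC(P)-\frac{\mathsf E-2dP}{2(1+P)} \tag{12}$$
is positive for suitable $z$ and $d$.

*1) Removing false decodings.* Let $\Theta$ be the indicator that the true index satisfies (5). Let $\mathcal F$ be the event that some other index satisfies it. For an independent codeword $E\exp\imath=1$, so Markov's inequality gives $\Pr(\mathcal F)\le\exp(-d^{1/4})$. Outside $\mathcal F$ we have $\hat V=\Theta V$.

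Let $Z''$ be the noise in $Y''$, and put
$$Y^\circ=(1+z\Theta/2)\,b(V)+\Xi+Z''.$$
Let $\Lambda$ equal $(V,\hat V)$ on $\mathcal F$ and a fixed extra symbol otherwise. Then $Y^\circ$ is a function of $(Y'',\Theta,\Lambda)$. Also
$$H(\Theta,\Lambda)\le2\log2+2\Pr(\mathcal F)\log(M+1)=O(1)$$
as $d\to\infty$ with $z$ fixed. Therefore
$$\mathsf I\ge I(V,\Xi;Y',Y^\circ,\Theta)-O(1)=I(V;Y',Y^\circ,\Theta)+dC(P)-O(1). \tag{13}$$

*2) Information about the index.* For $\theta\in\{0,1\}$, let $\imath_\theta$ be the information density of $d$ uses of the Gaussian channel with input variance $\beta$, amplitude gain $1+z\theta/2$ and noise variance $1+P$. Set
$$q(v)=\imath(x(v);Y')+\imath_\Theta(b(v);Y^\circ).$$
Bound the conditional entropy of $V$ by its cross-entropy with the distribution proportional to $\exp q(v)$. The untransmitted codewords are independent of $(Y',Y^\circ,\Theta)$ and of the transmitted ones, so each contributes conditional mean $1$ to $\sum_v\exp q(v)$. Jensen's inequality gives
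$$H(V|Y',Y^\circ,\Theta)\le E\log\big(1+M\exp(-q(V))\big).$$
Hence
$$I(V;Y',Y^\circ,\Theta)\ge E\min\{\log M,q(V)\}-\log2. \tag{14}$$

*3) Normal approximation.* The variables $\imath(x(V);Y')$ and $\imath(x(V);U)$ are sums over $d$ i.i.d. pairs. Each term has mean $C(P)$ and variance $P/(1+P)$, and the covariance within a pair is $P^2/(2(1+P)^2)$. After centering and division by $\omega$, the two sums converge jointly to standard normal variables $(\xi,\xi')$ with correlation
$$\varrho=\frac P{2(1+P)}<\frac12.$$

The indicator $\Theta$ is independent of $(b(V),\Xi,Z'')$. Given $\Theta=\theta$, the second term of $q(V)$ has mean $(1+z\theta/2)^2\omega/z+O(1)$ and variance $O(\omega)$. Define
$$p_z=\Pr(\xi'>z),\qquad \zeta=\frac1z+\Big(1+\frac z4\Big)\mathbf 1\{\xi'>z\}.$$
Then $(q(V)-dC(P))/\omega$ converges in law to $\xi+\zeta$, with bounded second moments.

Since $\hat V$ is independent of the codebook $b$, and $\Pr(\hat V\ne0)\to p_z$,
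$$\frac{\mathsf E-2dP}{2(1+P)\omega}\longrightarrow\frac1z+\frac{zp_z}4=E\zeta-p_z .$$
Combining this with (13) and (14),
$$\liminf_{d\to\infty}\frac{\Delta_0}\omega\ge E\min\{z,\xi+\zeta\}-E\zeta+p_z=p_z-E(\xi+\zeta-z)^+ . \tag{15}$$

The event $\{\xi'\le z\}$ contributes at most $E(\xi+1/z-z)^+=O(p_z/z)$ to the last expectation. For the other event, write $\xi=\varrho\xi'+\sqrt{1-\varrho^2}\,\xi''$ with $\xi''$ standard normal and independent of $\xi'$. On $\{\xi'>z\}$,
$$(\xi+\zeta-z)^+\le\tfrac12(\xi'-z)+\big(|\xi''|+2-\tfrac z4\big)^+ .$$
The conditional mean of the right side tends to zero as $z\to\infty$. So the right side of (15) is $p_z(1-o(1))$. Fix a large $z$, then a large $d$, and then a realization of the codebooks for which $\Delta_0>0$.

*4) Time sharing.* Use the inner block $\lfloor\varepsilon n\rfloor$ times. By the coding theorem for memoryless channels with cost constraints, user 1 obtains rate $\varepsilon\mathsf I$ from these blocks. For small $\varepsilon$, every user has energy left for the remaining time, which is used as a classical MAC. The sum rate is
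$$\varepsilon\mathsf I+c(1-2d\varepsilon,\,P-\varepsilon\mathsf E).$$
At $\varepsilon=0$ this equals $C(P)$ and has derivative $\Delta_0$. It therefore exceeds $C(P)$ for some small $\varepsilon$.

Now keep $\varepsilon$, the inner codebooks and the decision regions fixed. The gain $g_{12}$ enters only through the finite transition matrix from $V$ to $\hat V$, which is continuous in $g_{12}$. The information and the energies are continuous in that matrix. The strict gain therefore persists, uniformly, on a neighborhood of $g_{12}=1$. ∎

## Appendix B: Proof of Theorem 2

For a random vector $V$ in $\mathbb R^d$, write $\bar h(V|F)=h(V|F)-\frac d2\log(2\pi\mathrm e)$.

### A. Comparing Two Observations

We use two published inequalities. In both, $\xi$ and $\xi'$ are independent standard normal variables.

*Talagrand's inequality* [19]. If a real variable $N$ is a nondecreasing function of $\xi$, then $E(N-\xi)^2\le2D(P_N\|P_\xi)$.

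*Borell's reverse hypercontractivity* [20]. For measurable $\psi\ge0$ and $0\le s<1$,
$$E\log E\big[\psi(\sqrt s\,\xi+\sqrt{1-s}\,\xi')\,\big|\,\xi\big]\ge\frac1{1-s}\log E\,\psi(\xi)^{1-s}. \tag{16}$$

Part (a) of the next lemma is a linearized form of the transport argument in [12]. Part (b) adapts the method of [13], [21].

**Lemma 1.** *Let $F$ and a square-integrable real variable $X$ be functions of a random element $T$. Let $N\sim\mathcal N(0,I_d)$ be independent of $T$. Let $J$ satisfy $\rho=I(N;J|T)<\infty$, and let $Z\sim\mathcal N(0,1)$ be independent of $(T,N,J)$. For $b\in\mathbb R^d$ put $U=bX+N$, $Y=X+Z$ and $s=\|b\|^2$.*

*(a) If $s>1$, then $\bar h(Y|J,F)\le\bar h(U|J,F)+\chi(s)\rho$.*

*(b) If $s<1$, then $I(U;J|F)\le I(Y;J|F)+\chi(s)\rho$.*

*Proof.* The hypotheses are preserved by conditioning on $F$, and the conclusions can be averaged. So we may omit $F$.

Rotate the coordinates so that $U=(U_1,N_\perp)$ with $U_1=\sqrt sX+N_1$. Then $\rho=I(N_1;J|T)+\rho_\perp$, where $\rho_\perp=I(N_\perp;T,N_1,J)$. The chain rule gives
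$$\bar h(U|J)\ge\bar h(U_1|J)-\rho_\perp,\qquad I(U;J)\le I(U_1;J)+\rho_\perp .$$
Since $\chi\ge1$, it suffices to treat $d=1$ and $b=\sqrt s$. Note that
$$\rho=E\,D(P_{N|T,J}\|P_N)=-\bar h(N|T,J).$$

(a) Almost surely, the law of $N$ given $(T,J)$ is absolutely continuous. Its quantile transform yields a standard normal $\xi$, independent of $(T,J)$, such that $N$ is a nondecreasing function of $\xi$ given $(T,J)$. Talagrand's inequality and $EN^2=1$ give $E[N\xi]\ge1-\rho$.

With a fresh standard normal $\xi'$, put
$$\tilde Z=\xi/\sqrt s+\sqrt{1-1/s}\;\xi',\qquad \tilde Y=X+\tilde Z .$$
Then $(\tilde Y,J)$ has the law of $(Y,J)$, so
$$\bar h(Y|J)-\bar h(U|J)=\bar h(\tilde Y|U,J)-\bar h(U|\tilde Y,J).$$
Since $\tilde Y-U/\sqrt s=\tilde Z-N/\sqrt s$, the maximum entropy bound gives
$$\bar h(\tilde Y|U,J)\le\tfrac12\log E(\tilde Z-N/\sqrt s)^2\le\tfrac12\log\Big(1-\frac1s+\frac{2\rho}s\Big).$$
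Conditioning on $T$ and using data processing,
$$\bar h(U|\tilde Y,J)\ge\bar h(N|T,J)-I(\xi;\tilde Z)=-\rho+\tfrac12\log\Big(1-\frac1s\Big).$$
The difference is at most $\rho+\frac12\log\big(1+\frac{2\rho}{s-1}\big)\le\frac s{s-1}\rho$.

(b) We have $I(U;J)\le I(U;T)+\rho<\infty$. Let $f(u,\cdot)$ be the density of $P_{J|U=u}$ with respect to $P_J$, chosen to integrate to one for every $u$. Put
$$\hat f(y,j)=Ef(\sqrt s\,y+\sqrt{1-s}\,\xi',j).$$
Each $\hat f(y,\cdot)$ is again a probability density with respect to $P_J$, so $I(Y;J)\ge E\log\hat f(Y,J)$.

Given $(T,J)$, apply (16) to $\psi(x)=f(\sqrt sX+x,J)$, with $Z$ in the role of $\xi$. Then apply the variational formula for relative entropy. This gives
$$
\begin{aligned}
E[\log\hat f(Y,J)\mid T,J]&\ge\frac1{1-s}\log\int\psi^{1-s}\,dP_N\\
&\ge E[\log f(U,J)\mid T,J]-\frac{D(P_{N|T,J}\|P_N)}{1-s}.
\end{aligned}
$$
Taking expectations yields $I(Y;J)\ge I(U;J)-\rho/(1-s)$. ∎

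### B. One Genie

We replace the destination's observations by the genie's, one symbol at a time. This is a telescoping argument of the Csiszár–Körner–Marton type, as used in [14].

Let $N_i$ be the vector of inter-user noises at time $i$, and let $N_{i,B}$ be its subvector indexed by $B$. Define
$$T_i=(W,N^i),\qquad F_i=(W_D,G^i),\qquad J_i=(Y_t:\ t>i\text{ or }\sigma_t=0),\qquad \Phi_i=\bar h(J_i|F_i).$$
The inputs are determined by $(W,N^n)$. Hence
$$r:=\bar h(Y^n|W)=I(N^n;Y^n|W)=\sum_iI(N_i;Y^n|T_{i-1}). \tag{17}$$
This is finite by the power constraints. Moreover $I(W;Y^n|W_D)=\Phi_0-r$.

If $\sigma_i=0$, then $\Phi_{i-1}=\Phi_i$. If $\sigma_i=k\ge1$, then $J_{i-1}=(Y_i,J_i)$, and we apply Lemma 1 with
$$(T,F,X,U,J)=(T_{i-1},F_{i-1},X_{ki},G_i,J_i).$$
No user observes the destination's noise, so $Z_i$ has the required independence. The quantity $\rho$ in the lemma is at most
$$r_i(B_k):=I(N_{i,B_k};Y^n|T_{i-1}).$$

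For $s_k>1$, part (a) gives
$$\Phi_{i-1}\le\bar h(G_i,J_i|F_{i-1})+\chi(s_k)r_i(B_k)=\bar h(G_i|F_{i-1})+\Phi_i+\chi(s_k)r_i(B_k).$$
For $s_k<1$, part (b) gives
$$\Phi_{i-1}=\bar h(Y_i|F_{i-1})+\bar h(J_i|Y_i,F_{i-1})\le\bar h(Y_i|F_{i-1})+\Phi_i+\chi(s_k)r_i(B_k).$$
The last inequality is immediate if $B_k$ is empty.

By the maximum entropy bound,
$$\bar h(G_i|F_{i-1})\le C(s_kv_i),\qquad \bar h(Y_i|F_{i-1})\le C(v_i),\qquad \Phi_n\le\sum_{i:\sigma_i=0}C(v_i).$$
Summing over $i$,
$$I(W;Y^n|W_D)\le\sum_iC\big(\max\{1,s_{\sigma_i}\}v_i\big)+\sum_{i:\sigma_i\ge1}\chi(s_{\sigma_i})\,r_i(B_{\sigma_i})-r. \tag{18}$$

### C. Combining the Genies

The last step is a Shearer-type inequality (see [22]). Given $T_{i-1}$, the coordinates of $N_i$ are independent. Conditioning on additional coordinates can therefore only increase the information between one coordinate and $Y^n$. Hence
$$r_i(B)\le\sum_{j\in B}r_{ij},\qquad r_{ij}:=I\big(N_{ji};Y^n\,\big|\,T_{i-1},(N_{li})_{l<j}\big).$$
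By (17), $\sum_{i,j}r_{ij}=r$.

Multiply (18) by $w_\Gamma$ and sum over the family. By (6), the coefficient of each $r_{ij}$ in the middle term is at most $\sum_\Gamma w_\Gamma$. The last two terms thus have a nonpositive total, which proves (7). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We describe the supporting hyperplanes of $\mathcal R_{\rm DF}$ by duality, and then use Theorem 2 to show that they bound the achievable rates. Throughout, all gains are at least 2.

### A. Supporting Hyperplanes

A *certificate* is a nonnegative tuple $(w,\mu,\lambda,\nu)$, with $\mu,\lambda\in\mathbb R^m$ and $(w,\mu)\ne0$, such that
$$wC(Q)+\mu_kC(g_kQ)\le\nu+\lambda_kQ\qquad\text{for all }k\text{ and }Q\ge0, \tag{19}$$
$$wC\Big(\big(\textstyle\sum_k\sqrt{Q_k}\big)^2\Big)\le\nu+\sum_k\lambda_kQ_k\qquad\text{for all }Q_1,\dots,Q_m\ge0. \tag{20}$$
By (3), every point of $\mathcal R_{\rm DF}$ satisfies
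$$\sum_k(w+\mu_k)R_k\le\nu+\sum_k\lambda_kP_k. \tag{21}$$
The certificate is *tight* if equality holds at some point of $\mathcal R_{\rm DF}$.

For a nonzero $R\ge0$, let $t^*(R)=\max\{t:tR\in\mathcal R_{\rm DF}\}$. This is the value of a convex program in $(t,\alpha,e,f)$ that satisfies Slater's condition. Attach multipliers $\mu_k$, $w$, $\nu$ and $\lambda_k$ to the individual-rate, sum-rate, time and energy constraints. By homogeneity, the Lagrangian is bounded above exactly when (19) and (20) hold and $\sum_k(w+\mu_k)R_k=1$. Its supremum is then $\nu+\sum_k\lambda_kP_k$. Strong duality therefore gives a certificate that is tight at $t^*(R)R$.

Now increase each $\mu_k$ to the largest value allowed by (19), and call the result *maximal*. It is still tight at $t^*(R)R$, because (21) remains valid and its left side has not decreased. If $R$ itself satisfies (21) for this certificate, then $t^*(R)\ge1$, so $R\in\mathcal R_{\rm DF}$. For parts (a) and (c), it thus suffices to prove (21) for all achievable tuples and all tight maximal certificates.

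**Lemma 2.** *Fix the powers and let $\min_kg_k\to\infty$. Eventually every tight maximal certificate has $w>0$. After scaling to $w=1$, and uniformly over these certificates,*
$$\mu_k\to0,\qquad\lambda_k\to\lambda_k^*,\qquad\nu\to\varphi(\eta^*),\qquad\tfrac12\mu_k\log g_k\to\ell_k .$$

*Proof.* Let $\bar\mu=\max_k\mu_k$. Use (19) at $Q=P_k$, then tightness and the bound $R_\Sigma\le C(P_c)$:
$$\mu_kC(g_kP_k)\le\nu+\sum_l\lambda_lP_l\le(w+\bar\mu)\,C(P_c). \tag{22}$$
For large gains this forces $w>0$ and $\bar\mu/w\to0$. Set $w=1$.

By (20), every $\lambda_k$ is positive. Put $\eta=(\sum_k1/\lambda_k)^{-1}$. By the Cauchy–Schwarz inequality, the minimum of $\sum_k\lambda_kQ_k$ subject to $(\sum_k\sqrt{Q_k})^2=Q$ is $\eta Q$. So (20) says that $\nu\ge\varphi(\eta)$. Therefore
$$C(P_c)\le\varphi(\eta)+\eta P_c\le\nu+\sum_k\lambda_kP_k\le(1+\bar\mu)\,C(P_c). \tag{23}$$

This bounds $\nu$ and the $\lambda_k$ from above. It also bounds the $\lambda_k$ away from zero, since $\varphi(\eta)\to\infty$ as $\eta\to0$. At any limit point, equality holds throughout (23). The first equality forces $\eta=C'(P_c)=\eta^*$. The second forces $\nu=\varphi(\eta^*)$ and $\lambda_k\propto P_k^{-1/2}$, that is, $\lambda_k=\lambda_k^*$.

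By maximality and continuity,
$$\nu=\max_{Q\ge0}\,[C(Q)+\mu_kC(g_kQ)-\lambda_kQ].$$
For any $g'\ge1$ and $\mu'\ge0$, the inequality $C(g'Q)\le\frac12\log g'+C(Q)$ gives
$$\max_{Q\ge0}\,[C(Q)+\mu'C(g'Q)-\lambda_kQ]\le\tfrac12\mu'\log g'+(1+\mu')\,\varphi\Big(\frac{\lambda_k}{1+\mu'}\Big). \tag{24}$$
Hence $\liminf\frac12\mu_k\log g_k\ge\ell_k$. On the other hand, for each fixed $Q>0$, (19) gives
$$\tfrac12\mu_k\log g_k\le\nu-C(Q)+\lambda_kQ-\tfrac12\mu_k\log Q .$$
Taking the limit and then optimizing over $Q$ shows that $\limsup\frac12\mu_k\log g_k\le\ell_k$. ∎

### B. A Test for Validity

Fix a certificate with $w=1$, and put $a_j=\eta/\lambda_j$, so that $\sum_ja_j=1$. A *cut* is a triple $(D,L,j)$ with $j\in L\subseteq D\subsetneq[m]$.

**Lemma 3.** *Let finitely many cuts $(D_t,L_t,j_t)$ have weights $\tau_t\ge0$ such that*
$$\sum_t\tau_t\le1,\qquad\sum_{t:\,j_t=j}\tau_t\le2\eta a_j\quad\text{for all }j, \tag{25}$$
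$$C(Q)+\sum_{t:\,k\notin D_t}\tau_t\,C\Big(Q\sum_{j\in L_t}g_{kj}\Big)\le\nu+\lambda_kQ\quad\text{for all }k\text{ and }Q\ge0. \tag{26}$$
*Then every tuple achievable by non-forwarding codes satisfies*
$$R_\Sigma+\sum_t\tau_tR_{D_t^c}\le\nu+\sum_k\lambda_kP_k. \tag{27}$$
*If $L_t=D_t$ for all $t$, then (27) holds on all of $\mathcal C$.*

*Proof.* Give weight 1 to the genie that knows nothing. Give weight $\tau_t$ to the genie with $D=D_t$ and $B_k=L_t\setminus\{k\}$. Whenever $B_k$ is nonempty, $s_k\ge2$ and so $\chi(s_k)\le2$. The family is admissible because $2\sum_t\tau_t\le1+\sum_t\tau_t$.

Genie $t$ knows the message and the past observations of each user in $L_t$, and hence that user's input. For a non-forwarding code, it also knows $X_{ki}$ whenever $\sigma_i=k\in D_t$. In both cases of the lemma, therefore, $v_i=0$ for this genie when $\sigma_i\in D_t$. At a time with $\sigma_i=k$, bound the remaining $v_i$ by $EX_{ki}^2$. By (26), that time contributes at most $\nu+\lambda_kEX_{ki}^2$ to the right side of (7).

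At a time with $\sigma_i=0$, genie $t$ can estimate $S_i$ by $X_{j_ti}/a_{j_t}$. Use $C(x)\le x/2$, (25) and $\nu\ge\varphi(\eta)$. The contribution of that time is at most
$$
\begin{aligned}
C(ES_i^2)+\eta\sum_ja_jE\Big(S_i-\frac{X_{ji}}{a_j}\Big)^2
&=C(ES_i^2)-\eta ES_i^2+\sum_j\lambda_jEX_{ji}^2\\
&\le\nu+\sum_j\lambda_jEX_{ji}^2 .
\end{aligned}
$$
Sum over $i$, and apply the power constraints and Fano's inequality. ∎

### C. Proof of Theorem 3

Achievability follows from Proposition 1. For the converses, let $g\to\infty$ and consider tight maximal certificates with $w=1$. The weights chosen below tend to zero, while $\eta a_j$ has a positive limit by Lemma 2. So (25) holds for all large $g$, uniformly in the certificate and in the gains. Note also that $\log g_k/\log g\to1$.

*Part (a).* Use the $m$ cuts $(\{j\},\{j\},j)$ with weights
$$\tau_j=\frac1{m-1}\sum_k\mu_k-\mu_j .$$
By Lemma 2, $\frac12\tau_j\log g\to\frac1{m-1}\sum_k\ell_k-\ell_j$, which is positive by (8). So the weights are eventually positive. Since $\sum_{j\ne k}\tau_j=\mu_k$ and $g_{kj}=g_k$, condition (26) is exactly (19), and (27) is exactly (21).

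*Part (b).* Let $t^*=t^*(1,0,\dots,0)$. By the reallocation in the proof of Proposition 1, the slots of users $2,\dots,m$ may be taken empty, so $t^*$ equals (9). Take a maximal certificate that is tight at $(t^*,0,\dots,0)$. Choose $j$ with $g_{1j}=g_1$, and put $A=[m]\setminus\{j\}$. Use the two cuts
$$(\{j\},\{j\},j)\qquad\text{and}\qquad(A,A,1),$$
each with weight $\mu_1$.

For each $k$, exactly one cut appears in (26). For $k=1$, the condition is (19). For $k\ne1$, the gain involved is at most $m\kappa g$. By (24) and Lemma 2, the maximum over $Q$ of the left side of (26) minus $\lambda_kQ$ is then at most
$$\ell_1+\varphi(\lambda_k^*)+o(1),\qquad\text{whereas}\qquad\nu=\ell_k+\varphi(\lambda_k^*)+o(1).$$
The hypothesis gives $\lambda_1^*<\lambda_k^*$ and $\lambda_1^*\le1/(4\sqrt{P_1})<\frac12$. Hence $\ell_1<\ell_k$, and (26) holds for large $g$. Now (27) and tightness give $(1+\mu_1)R_\Sigma\le(1+\mu_1)t^*$.

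*Part (c).* For each $k$, choose $j_k$ with $g_{kj_k}=g_k$. Give weight $\mu_k$ to the cut $([m]\setminus\{k\},\{j_k\},j_k)$. Again (26) is (19), and (27) is (21). ∎

### D. Proof of Corollary 1

The hypothesis implies $g\ge4m^2$. By symmetry and concavity, (10) is the largest sum rate in $\mathcal R_{\rm DF}$, and it is attained at equal rates. Take a certificate that is tight at this point and average it over all permutations of the users. It remains tight, and now $\mu_k=\mu$ and all $\lambda_k$ are equal.

Inequalities (22) and (23) did not use maximality. The hypothesis reads $C(gP)\ge(4+3P_c)C(P_c)$. So (22) allows us to set $w=1$ and gives
$$\mu\le\frac1{3(1+P_c)},\qquad \mu\, C(P_c)\le\frac1{6\mathrm e}.$$
Take $Q=1+2P_c$ in the definition of $\varphi(\eta)$. Then (23) yields
$$\eta(1+P_c)\ge\tfrac12\log2-\frac1{6\mathrm e}>\frac14 .$$

Use the cuts of part (a), with $\tau_j=\mu/(m-1)$ and $a_j=1/m$. Since $m\ge3$, we have $\sum_j\tau_j\le\frac12$ and
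$$\tau_j\le\frac1{3(m-1)(1+P_c)}\le\frac1{2m(1+P_c)}<2\eta a_j .$$
Lemma 3 now shows that no achievable sum rate exceeds (10). The last claim follows from $(1+x)^7\le1+127x$ for $0\le x\le1$. ∎

## Appendix D: Proof of Theorem 4

*1) Conditional independence.* Let $\mathbf U$ collect all inter-user observations, and let $\phi$ be the standard normal density. The joint density of $(W,\mathbf U)$ is
$$\prod_k\Big[p(w_k)\prod_{i:\sigma_i=k}\ \prod_{j\ne k}\phi\big(u_{ji}-\sqrt{g_{kj}}\,x_{ki}(w_k,u_k^{i-1})\big)\Big].$$
The $k$th factor involves only $w_k$ and the outputs of links that enter or leave user $k$. As in Willems's converse for conferencing encoders [23], the messages are therefore independent given $\mathbf U$, and so are the users' inputs. In addition,
$$\hat X_{ki}=E[X_{ki}\mid\mathbf U]$$
is a function of the outputs of the links that touch user $k$.

*2) A random half of the users.* For each $L\subseteq[m]$, let $\Gamma_L$ be the genie with $D=\emptyset$ that sees the link $k\to j$ exactly when $k\in L$ or $j\in L$. This genie can compute $\hat X_{ki}$ for all $k\in L$.

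At a time with $\sigma_i=0$, let it estimate $S_i$ by $2\sum_{k\in L}\hat X_{ki}$. Put $\epsilon_k=-1$ for $k\in L$ and $\epsilon_k=1$ otherwise. By conditional independence,
$$v_i(\Gamma_L)\le\sum_kE(X_{ki}-\hat X_{ki})^2+E\Big(\sum_k\epsilon_k\hat X_{ki}\Big)^2 .$$
When $L$ is uniform, the signs are independent and the cross terms average to zero. Thus
$$2^{-m}\sum_Lv_i(\Gamma_L)\le\sum_kE(X_{ki}-\hat X_{ki})^2+\sum_kE\hat X_{ki}^2=\sum_kEX_{ki}^2 . \tag{28}$$
The same final bound is immediate when $\sigma_i\ge1$.

*3) A genie for the set $A$.* Let $\Gamma'$ have $D=A^c$ and see all links. It knows the inputs of the users outside $A$. When $\sigma_i=0$, it can estimate $S_i$ by $\sum_{k\notin A}X_{ki}+\sum_{k\in A}\hat X_{ki}$. At every time, therefore,
$$v_i(\Gamma')\le\sum_{k\in A}EX_{ki}^2 . \tag{29}$$

*4) Admissibility.* Give weight $4\gamma\,2^{-m}$ to each $\Gamma_L$ and weight $1-4\gamma$ to $\Gamma'$. The weights sum to one. All these genies have $s_k\le\gamma<1$, so $\chi(s_k)\le1/(1-\gamma)$. Each link is seen by three quarters of the $\Gamma_L$. The left side of (6) is thus at most
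$$\frac{3\gamma+(1-4\gamma)}{1-\gamma}=1 .$$

Theorem 2 applies with $\max\{1,s_k\}=1$. Inequality (11) follows from (28), (29), the concavity of $C$, the power constraints and Fano's inequality.

Taking $A=[m]$ gives $R_\Sigma\le C(P_\Sigma)$. If equality holds and $\gamma<\frac14$, then (11) gives $R_A\le C(P_A)$ for every $A$. Conversely, the classical MAC region is achieved by using only the common slot. ∎
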